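\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf On the collapse of Poisson-gamma state space models under adaptive discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a constant discount factor, the long-run forecasts of the Poisson-gamma state space (PGSS) model collapse to zero. We study the speed of this collapse when the discount factor depends on past data. Suppose that the discount factor never falls below $d<1$ and that the gamma shape never falls below $a_*\ge 0$. We prove that the probability of a nonzero count at horizon $t$ is at least $\{\Lambda-O(t^{-1/3})\}/t$, uniformly over all such rules, where
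\[
\Lambda=\frac{2d\mu}{(1-d)^2}+\frac{1}{1/a_*-\log(1+1/a_*)},
\]
$\mu$ is the prior mean, and the second term is zero if $a_*=0$. The constant is optimal. For $d>0$, it is attained whenever the discount factor is a non-increasing function of the shape that is below one above $a_*$ and tends to $d$. In particular, the low-count adjustment of Chen et al.\ (2018) changes neither the rate nor the constant. For these shape-based rules, we also determine exactly when nonzero counts occur infinitely often.
\end{abstract}

\section{Introduction}

The Poisson-gamma state space (PGSS) model describes a series of counts by a Poisson distribution whose mean follows a multiplicative random walk \citep{smith1986,harvey1989}. The volatility of this walk is set by a discount factor $\gamma_t\in(0,1]$, which may be any function of the past counts $y_{1:(t-1)}$:
\begin{equation}\label{eq:model}
\begin{split}
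y_t\mid\theta_t&\sim\mathrm{Poisson}(\theta_t),\\
\theta_t&=\frac{\theta_{t-1}\eta_t}{\gamma_t},\qquad \eta_t\sim\mathrm{Beta}(\gamma_ta_{t-1},(1-\gamma_t)a_{t-1}).
\end{split}
\end{equation}
Here $\theta_0\sim\mathrm{Gamma}(a_0,b_0)$ has mean $\mu=a_0/b_0$, and $a_t=\gamma_ta_{t-1}+y_t$ is the shape of the gamma posterior of $\theta_t$. We call the sequence of functions $(\gamma_t)$ a \emph{discount rule}.

The model is known to degenerate in the long run. \cite{grunwald1997} showed that the sample paths of a broad class of non-negative models based on exponential smoothing converge to constants. \cite{ahn2023} showed that the variance diverges under constant discounting, and classified the variance dynamics of several extensions. For constant $\gamma_t=d\in(0,1)$, \cite{irie2025} proved that $\E[y_t]=\mu$, $\V[y_t]\to\infty$ and $\PP[y_t=0]\to1$. They gave no rate for the last limit.

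In applications, the discount factor is not always constant. A run of zeros drives the shape towards zero, and to limit this loss of information \cite{chen2018} use
\begin{equation}\label{eq:chen}
\gamma_t=d+(1-d)e^{-ka_{t-1}},\qquad k>0.
\end{equation}
A stronger remedy is to stop discounting at a floor $a_*\in(0,a_0]$:
\begin{equation}\label{eq:floor}
\gamma_t=\max\{d,\ a_*/a_{t-1}\}.
\end{equation}
In this article we ask how fast the collapse can be under an adaptive rule, and how much remedies of this kind slow it down.

For a baseline $d\in[0,1)$ and a floor $a_*\in[0,a_0]$, let $\mathcal R(d,a_*)$ be the class of all rules such that
\[
\gamma_t\ge d\qquad\text{and}\qquad\gamma_ta_{t-1}\ge a_*\qquad\text{for all }t\ge1.
\]
We call a rule in $\mathcal R(d,a_*)$ a \emph{safeguard} if $d>0$ and there is a non-increasing function $g:(0,\infty)\to(0,1]$ with
\begin{equation}\label{eq:safe}
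\gamma_t\le g(a_{t-1})\ \text{ for all }t,\qquad g(x)<1\ \text{ for }x>a_*,\qquad \lim_{x\to\infty}g(x)=d.
\end{equation}
The constant rule and (\ref{eq:chen}) are safeguards with floor zero, and (\ref{eq:floor}) is a safeguard with floor $a_*$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2d\mu}{(1-d)^2}+\kappa,\qquad
\kappa=\left\{\frac1{a_*}-\log\Big(1+\frac1{a_*}\Big)\right\}^{-1},
\end{equation}
with $\kappa=0$ if $a_*=0$. Our main results are
\begin{align*}
t\,\PP[y_t>0]&\ge\Lambda-Ct^{-1/3}&&\text{uniformly over }\mathcal R(d,a_*)&&\text{(Proposition~\ref{prp:lower})},\\
t\,\PP[y_t>0]&\to\Lambda&&\text{for every safeguard}&&\text{(Proposition~\ref{prp:rate})}.
\end{align*}
Thus, to first order, a safeguard collapses as fast as its baseline and floor allow, whatever the form of $g$. For illustration, take the values $a_0=6.5$, $b_0=1.2$ and $d=0.75$ used by \cite{irie2025}. Then $\Lambda=130$ for the constant rule and for (\ref{eq:chen}) with any $k$. Rule (\ref{eq:floor}) gives $\Lambda\approx133.3$ if $a_*=1$, and $\Lambda\approx223.1$ if $a_*=a_0$.

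Under a safeguard, the two terms of $\Lambda$ come from different kinds of paths. The first is due to rare paths with counts of order $t$, and the second to counts equal to one (Proposition~\ref{prp:size}). If $a_*>0$, almost every path has about $\kappa\log t$ nonzero counts up to time $t$ (Proposition~\ref{prp:path}). If $a_*=0$ and $\gamma_t=g(a_{t-1})$, the counts vanish from some time on if and only if $\log(1-g)$ is integrable at the origin (Proposition~\ref{prp:test}). This is the case for (\ref{eq:chen}).

For a constant discount factor, Lemma~1 of \cite{irie2025} is a branching property. The first term of $\Lambda$ and the exponential limit in Proposition~\ref{prp:size} are then versions of the classical theorems of Kolmogorov and Yaglom \citep{athreya1972}, and we claim no novelty for that case. Those theorems have been extended to deterministic varying environments \citep{kersting2020} and to population-size-dependent reproduction (see \citealp{denisov2016}, and the references there). These extensions do not cover the present problem, in which the branching property fails and the rule may depend on the whole history. We are not aware of an earlier rate for adaptive discounting, or of a counterpart of the term $\kappa$ in those theorems.

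Section~2 collects the properties of the model that we need. Section~3 proves the lower bound, Section~4 shows that safeguards attain it, and Section~5 treats sample paths.

\section{Preliminary results}

\subsection{The PGSS models with adaptive discounting}

In (\ref{eq:model}), the beta distribution is the law of $\eta_t$ given $(\theta_{0:(t-1)},y_{1:(t-1)})$, with $\eta_t=1$ if $\gamma_t=1$. The Poisson distribution is the law of $y_t$ given $(\theta_{0:t},y_{1:(t-1)})$. Let $\F_t=\sigma(y_{1:t})$ and set
\[
\alpha_t=\gamma_ta_{t-1},\qquad\beta_t=\gamma_tb_{t-1},\qquad a_t=\alpha_t+y_t,\qquad b_t=\beta_t+1,\qquad m_t=\frac{a_t}{b_t}.
\]
Note that $\alpha_t$, $\beta_t$ and $b_t$ are $\F_{t-1}$-measurable, and that $m_{t-1}=\alpha_t/\beta_t$. We write
\[
u_t=\PP[y_t>0],\qquad h_t=\PP[y_{t+1}>0\mid\F_t],
\]
so that $u_{t+1}=\E[h_t]$. The letter $C$ denotes a finite positive constant that may change from line to line. In Section~3, $C$ and the constants in $O(\cdot)$ depend only on $(a_0,b_0,d,a_*)$. In Sections~4 and~5 they may also depend on $g$.

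\subsection{Known results}

Conjugacy is preserved when $\gamma_t$ depends on past counts \citep[see, e.g.,][]{chen2018}. We use the following standard facts and their direct consequences.

\begin{itemize}
\item Filtering: $\theta_t\mid\F_{t-1}\sim\mathrm{Gamma}(\alpha_t,\beta_t)$ and $\theta_t\mid\F_t\sim\mathrm{Gamma}(a_t,b_t)$, where the second parameter is the rate.

\item Prediction: given $\F_{t-1}$, the count $y_t$ is negative binomial with
\begin{equation}\label{eq:pgf}
\E[z^{y_t}\mid\F_{t-1}]=\left(\frac{\beta_t}{\beta_t+1-z}\right)^{\alpha_t}.
\end{equation}
Its mean, variance and third central moment are $m_{t-1}$, $m_{t-1}(1+1/\beta_t)$ and $m_{t-1}(1+1/\beta_t)(1+2/\beta_t)$. Its second factorial moment is $(1+1/\alpha_t)m_{t-1}^2$, so
\begin{equation}\label{eq:two}
\PP[y_t\ge2\mid\F_{t-1}]\le m_{t-1}-\PP[y_t=1\mid\F_{t-1}]\le(1+1/\alpha_t)m_{t-1}^2.
\end{equation}

\item Martingales: since $m_t-m_{t-1}=(y_t-m_{t-1})/b_t$, the process $(m_t)$ is a positive martingale with mean $\mu$. The process $(\theta_t)$ is also a martingale. By Jensen's inequality, $u_t=\E[1-e^{-\theta_t}]$ is non-increasing in $t$.

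\item Bounds on $h_t$: we always have $h_t\le\min\{m_t,1\}$. For a rule in $\mathcal R(d,a_*)$ with $a_*>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hlow}
h_t\ge\frac{m_t}{1+(1+1/a_*)m_t}.
\end{equation}
If $d>0$, then $\beta_t\ge\underline\beta\equiv d\min\{b_0,1\}$. As $\beta\log(1+1/\beta)$ increases in $\beta$,
\begin{equation}\label{eq:hhigh}
h_t\ge1-e^{-c_1m_t},\qquad c_1=\underline\beta\log(1+1/\underline\beta).
\end{equation}
\end{itemize}

\section{Lower bound for general discount rules}

Throughout this section, the rule is an arbitrary member of $\mathcal R(d,a_*)$. We construct two time-dependent concave functions of $m_t$ that are submartingales up to a small error. One detects means of order $t$, and the other means of order $1/t$. Comparing martingales through the concavity of a value function is a familiar method in finance \citep{elkaroui1998}.

\subsection{Contribution of large means}

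Assume $d>0$, and define
\[
c=\frac{(1-d)^2}{2d},\qquad v_t=\frac1{2\beta_t(\beta_t+1)},\qquad K_\tau(m)=1-e^{-m/(c\tau)}\quad(\tau\ge1).
\]
The first term of $\Lambda$ is $\mu/c$, and $v_t=c$ when $\beta_t=d/(1-d)$.

\begin{lem}\label{lem:high}
If $d>0$, then for every integer $t\ge1$ and real $n\ge1$,
\[
-\frac C{n^2}\le\E[K_n(m_t)]-\frac{\mu}{c(n+t)}\le\frac C{n^2}\Big(1+\sum_{s=1}^t\E\big[m_{s-1}|v_s-c|\big]\Big).
\]
\end{lem}

\noindent{\it Proof.} By (\ref{eq:pgf}), $\E[e^{-\lambda m_s}\mid\F_{s-1}]=\exp\{-m_{s-1}\psi_s(\lambda)\}$, where
\[
\psi_s(\lambda)=\frac{\beta_s\lambda}{b_s}+\beta_s\log\Big(1+\frac{1-e^{-\lambda/b_s}}{\beta_s}\Big)=\lambda-v_s\lambda^2+O(\lambda^3).
\]
The expansion is uniform in $0\le\lambda\le1/c$ and $\beta_s\ge\underline\beta$. For $\lambda=1/(c\tau)$, we have $1/\{c(\tau+1)\}=\lambda-c\lambda^2+O(\tau^{-3})$. The mean value theorem therefore gives
\[
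\E[K_\tau(m_s)\mid\F_{s-1}]-K_{\tau+1}(m_{s-1})=\xi\,m_{s-1}\Big\{\frac{c-v_s}{(c\tau)^2}+O(\tau^{-3})\Big\}
\]
for some random $\xi\in[0,1]$. Iterating $b_s\ge db_{s-1}+1$ shows that $\beta_s\ge(d-d^s)/(1-d)$. Since $v_s$ is a decreasing Lipschitz function of $\beta_s\in[\underline\beta,\infty)$, it follows that $c-v_s\ge-Cd^s$.

Now put $\tau=n+t-s$, take expectations and sum over $s=1,\dots,t$. The left side telescopes to $\E[K_n(m_t)]-K_{n+t}(\mu)$. Both bounds follow from $\E[m_{s-1}]=\mu$, $\sum_s\tau^{-3}\le Cn^{-2}$ and $K_{n+t}(\mu)=\mu/\{c(n+t)\}+O(n^{-2})$. $\square$

\subsection{Contribution of small means}

Assume $a_*>0$, and write $q_\alpha=\alpha/(\alpha+1)$ and $q=q_{a_*}$. The reciprocal of the mean satisfies
\begin{equation}\label{eq:recip}
\frac1{m_t}=\Big(\frac1{m_{t-1}}+\frac1{\alpha_t}\Big)\frac{\alpha_t}{\alpha_t+y_t}.
\end{equation}
When $r=1/m$ is large and the prior shape is $\alpha$, it grows at speed $1/\alpha$ and is multiplied by $q_\alpha$ at a rate close to $1/r$. This suggests the operator
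\[
\mathcal L_\alpha\Phi(r)=\frac{\Phi'(r)}{\alpha}+\frac{\Phi(q_\alpha r)-\Phi(r)}{r}.
\]
We need a solution of $\partial_\tau\Phi=\mathcal L_{a_*}\Phi$ that is concave in $m=1/r$. Take independent variables $X_j\sim\mathrm{Exp}(1)$ and $U_j\sim\mathrm{Uniform}(q,1)$, $j\ge1$, and set
\[
J=a_*\sum_{j\ge1}X_jU_1\cdots U_{j-1},\qquad L(x)=\E[e^{-xJ}],\qquad M(x)=\int_0^xL(z)\,\mathrm{d}z.
\]
By Minkowski's inequality, $\E[J^2]<\infty$. The variable $J$ is the exponential functional of a compound Poisson subordinator. Its use here is suggested by the work of \cite{patie2012} and \citet[Corollary~2.1]{pardo2012} on self-similar Markov processes and exponential functionals. We verify the required properties directly.

\begin{lem}\label{lem:M}
The function $M$ is increasing and concave, with $M(x)\le x$ and $M(\infty)=1/\kappa$. It satisfies
\begin{equation}\label{eq:M}
x(1+a_*x)M'(x)=(a_*+1)\{M(x)-M(qx)\}.
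\end{equation}
\end{lem}

\noindent{\it Proof.} The derivative $M'=L$ decreases from one to zero, which gives the first three properties. We can write $J=a_*X_1+U_1J'$, where $J'$ is a copy of $J$ independent of $(X_1,U_1)$. Hence
\[
(1+a_*x)L(x)=\E[L(xU_1)]=\frac{M(x)-M(qx)}{(1-q)x},
\]
which is (\ref{eq:M}). By the first equality, Tonelli's theorem and Frullani's integral,
\[
a_*M(\infty)=\E\int_0^\infty\frac{L(xU_1)-L(x)}x\,\mathrm{d}x=\E[-\log U_1]=1-a_*\log\Big(1+\frac1{a_*}\Big).
\]
Thus $M(\infty)=1/\kappa$. $\square$

\bigskip
Define $G_\tau(m)=mM(1/(m\tau))$. Its second derivative is $M''(1/(m\tau))/(m^3\tau^2)$, so $G_\tau$ is concave. By Lemma~\ref{lem:M},
\begin{equation}\label{eq:G}
0\le\kappa G_\tau(m)\le\min\{m,\ \kappa/\tau\}.
\end{equation}

\begin{lem}\label{lem:low}
If $a_*>0$, then for every integer $t\ge1$ and real $n\ge1$,
\[
-\frac C{n^2}\le\E[G_n(m_t)]-\frac1{n+t}\le\frac C{n^2}\Big(1+\sum_{s=1}^t\E\big[\min\{1,\ \alpha_s-a_*+m_{s-1}\}\big]\Big).
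\]
\end{lem}

\noindent{\it Proof.} For $\tau\ge1$ and $r>0$, write $x=r/\tau$ and
\[
\Phi_\tau(r)=G_\tau(1/r)=\frac{M(x)}{r}=\frac1\tau\int_0^1L(zr/\tau)\,\mathrm{d}z.
\]
Since $\E[J^2]<\infty$, we have $-C\tau^{-2}\le\Phi_\tau'\le0$ and $|\Phi_\tau''|\le C\tau^{-3}$. Moreover, $\partial_\tau\Phi_\tau=-L(x)/\tau^2$ and $|\partial_\tau^2\Phi_\tau|=|2L(x)+xL'(x)|/\tau^3\le3/\tau^3$. By (\ref{eq:M}),
\[
a_*r^2\mathcal L_{a_*}\Phi_\tau(r)=xM'(x)-(a_*+1)\{M(x)-M(qx)\}=-a_*x^2L(x).
\]
Therefore
\begin{equation}\label{eq:harm}
\mathcal L_{a_*}\Phi_\tau=\partial_\tau\Phi_\tau=\Phi_{\tau+1}-\Phi_\tau+O(\tau^{-3}).
\end{equation}
In terms of $m=1/r$, the operator is
\[
\mathcal L_\alpha\Phi_\tau(r)=m\big\{G_\tau(m+m/\alpha)-G_\tau(m)-G_\tau'(m)\,m/\alpha\big\},
\]
which is non-decreasing in $\alpha$ because $G_\tau$ is concave. Together with the bound on $\Phi_\tau'$, this shows that for $\alpha\ge a_*$,
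\begin{equation}\label{eq:mono}
0\le(\mathcal L_\alpha-\mathcal L_{a_*})\Phi_\tau\le\frac C{\tau^2}\Big(\frac1{a_*}-\frac1\alpha+q_\alpha-q\Big)\le\frac C{\tau^2}\min\{1,\alpha-a_*\}.
\end{equation}

We next compare $\mathcal L_\alpha$ with one step of the model. Condition on $\F_{s-1}$, and write $\alpha=\alpha_s$, $r=1/m_{s-1}$, $\beta=\beta_s=\alpha r$, $y=y_s$ and $r'=1/m_s=(\beta+1)/(\alpha+y)$. By (\ref{eq:pgf}) and the substitution $w=\beta z/(\beta+1-z)$,
\[
\E[r']=(\beta+1)\int_0^1z^{\alpha-1}\E[z^y]\,\mathrm{d}z=\int_0^1w^{\alpha-1}\frac{\beta(\beta+1)}{\beta+w}\,\mathrm{d}w.
\]
Subtracting $r=\int_0^1\beta w^{\alpha-1}\mathrm{d}w$, we obtain
\begin{equation}\label{eq:mean}
\E[r'-r]=\frac1{\alpha(\alpha+1)}-\Delta,\qquad 0\le\Delta=\int_0^1\frac{w^\alpha(1-w)}{\beta+w}\,\mathrm{d}w\le\frac{\min\{1,m_{s-1}\}}{a_*}.
\end{equation}
Let $R(z)=\Phi_\tau(z)-\Phi_\tau(r)-\Phi_\tau'(r)(z-r)$. Then $|R(z)|\le C\tau^{-3}(z-r)^2$, $|R'(z)|\le C\tau^{-3}|z-r|$, and
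\begin{equation}\label{eq:split}
\mathcal L_\alpha\Phi_\tau(r)=\frac{\Phi_\tau'(r)}{\alpha(\alpha+1)}+\frac{R(q_\alpha r)}r.
\end{equation}
We claim that, uniformly in $r>0$ and $\alpha\ge a_*$,
\begin{equation}\label{eq:rem}
\E[R(r')]=R(q_\alpha r)/r+O(\tau^{-3}).
\end{equation}
Note that $0<r'\le r+1/a_*$. If $r\le1$, both $\E[R(r')]$ and $R(q_\alpha r)/r$ are $O(\tau^{-3})$. If $r>1$, we use (\ref{eq:two}) and consider three events.
\begin{itemize}
\item On $\{y=0\}$, we have $r'-r=1/\alpha$, so $R(r')=O(\tau^{-3})$.
\item The event $\{y\ge2\}$ has probability $O(r^{-2})$, and $R(r')=O(r^2\tau^{-3})$ on it.
\item The event $\{y=1\}$ has probability $1/r+O(r^{-2})$. On it, $r'=q_\alpha r+1/(\alpha+1)$, so $R(r')=R(q_\alpha r)+O(r\tau^{-3})$, where $R(q_\alpha r)=O(r^2\tau^{-3})$.
\end{itemize}
Adding the three contributions proves (\ref{eq:rem}).

Combining (\ref{eq:harm}) with (\ref{eq:mean})--(\ref{eq:rem}), we have
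\[
\E[G_\tau(m_s)\mid\F_{s-1}]-G_{\tau+1}(m_{s-1})=(\mathcal L_\alpha-\mathcal L_{a_*})\Phi_\tau(r)+\Delta\,|\Phi_\tau'(r)|+O(\tau^{-3}).
\]
By (\ref{eq:mono}) and (\ref{eq:mean}), the first two terms on the right are non-negative and at most $C\tau^{-2}\min\{1,\alpha_s-a_*+m_{s-1}\}$. We put $\tau=n+t-s$, take expectations and sum over $s$. The lemma follows because $G_{n+t}(\mu)=1/(n+t)+O(n^{-2})$. $\square$

\subsection{Sum of the two contributions}

The two functions are close to $h_t$ on disjoint ranges of $m_t$, so their contributions add.

\begin{prp}\label{prp:lower}
Let $d\in[0,1)$ and $a_*\in[0,a_0]$. There is a constant $C=C(a_0,b_0,d,a_*)$ such that, for every rule in $\mathcal R(d,a_*)$ and every $t\ge1$,
\[
t\,\PP[y_t>0]\ge\Lambda-Ct^{-1/3}.
\]
\end{prp}

\noindent{\it Proof.} Set $K_n=0$ if $d=0$, and $G_n=0$ if $a_*=0$. We show that, for all $n$ larger than a constant,
\begin{equation}\label{eq:add}
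K_n(m_t)+\kappa G_n(m_t)\le(1+Cn^{-1/2})h_t.
\end{equation}
By (\ref{eq:hhigh}), $K_n(m_t)\le h_t$ for large $n$, which settles the case $a_*=0$. Suppose that $a_*>0$. If $m_t\le n^{-1/2}$, the left side of (\ref{eq:add}) is at most $(1+C/n)m_t$ by (\ref{eq:G}), and $m_t\le(1+Cn^{-1/2})h_t$ by (\ref{eq:hlow}). If $m_t>n^{-1/2}$, then $h_t\ge n^{-1/2}/C$ by (\ref{eq:hlow}), so $\kappa G_n(m_t)\le\kappa/n\le Cn^{-1/2}h_t$. This proves (\ref{eq:add}).

Taking expectations and using Lemmas~\ref{lem:high} and~\ref{lem:low}, we get
\[
(1+Cn^{-1/2})\,u_{t+1}\ge\frac{\Lambda}{n+t}-\frac C{n^2}.
\]
As $u_t\ge u_{t+1}$, the choice $n=t^{2/3}$ gives the result for large $t$. The remaining values of $t$ are covered by enlarging $C$. $\square$

\section{Exact rate under safeguards}

Throughout this section, the rule is a safeguard with baseline $d\in(0,1)$ and floor $a_*\in[0,a_0]$. We fix $A\ge a_0$ so large that $\rho\equiv g(A)+1/A<1$.

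\subsection{Contribution of moderate means}

We must show that means between the orders $1/t$ and $t$ are negligible. Define
\[
\omega(m)=\min\{m^{3/2},m^{-1/2}\},\qquad\Omega_t=\E[\omega(m_t)],\qquad H_t=\E[\sqrt{m_t}].
\]
We have $h_s\le\min\{m_s,1\}=\omega(m_s)\max\{m_s,1/m_s\}^{1/2}$. Hence, for every $\varepsilon>0$ and $s\ge1$,
\begin{equation}\label{eq:three}
u_{s+1}\le\E\big[m_s\ind\{m_s\le1/(\varepsilon s)\}\big]+\PP[m_s\ge\varepsilon s]+\sqrt{\varepsilon s}\,\Omega_s.
\end{equation}
We control $\Omega_s$ by the decrease of $H_s$, and $H_s$ by a power of $\Omega_s$, in the manner of \cite{nash1958}.

\begin{lem}\label{lem:nash}
For all $t\ge1$, we have $H_t\le Ct^{-1/2}$ and $\sum_{s\ge t}\Omega_s\le Ct^{-1/2}$.
\end{lem}

\noindent{\it Proof.} Condition on $\F_s$, and write $\alpha=\alpha_{s+1}$, $\beta=\beta_{s+1}$ and $Z=m_{s+1}/m_s$. The moments in Section~2.2 give $\E[Z]=1$ and
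\[
\sigma^2\equiv\E[(Z-1)^2]=\frac1{\alpha(\beta+1)},\qquad\E[(Z-1)^3]=\frac{\beta+2}{\alpha^2(\beta+1)^2}\le\frac{2\sigma^2}\alpha.
\]
By $(1+\sqrt Z)^2\le2(Z+1)$ and the Cauchy--Schwarz inequality,
\begin{align*}
1-\E[\sqrt Z]=\frac12\E[(1-\sqrt Z)^2]&\ge\frac14\E\Big[\frac{(Z-1)^2}{Z+1}\Big]\\
&\ge\frac{\sigma^4}{4\E[(Z-1)^2(Z+1)]}\ge\frac1{8(1+\alpha)(1+\beta)}.
\end{align*}
Since $\alpha\le a_s$ and $\beta\le b_s$, the sequence $H_t$ is non-increasing and
\begin{equation}\label{eq:drift}
\sum_{s\ge t}D_s\le8H_t\quad(t\ge0),\qquad\text{where}\quad D_s=\E\Big[\frac{\sqrt{m_s}}{(1+a_s)(1+b_s)}\Big].
\end{equation}

Let $B_s=\{a_s>A,\ b_s>A\}$. Outside $B_s$, we have $(1+a_s)(1+b_s)\le(1+A)^2\max\{m_s,1/m_s\}$. As $\omega(m)=\sqrt m/\max\{m,1/m\}$ and $\omega(m)\le m$, it follows that
\begin{equation}\label{eq:OD}
\Omega_s\le CD_s+\E[m_s\ind_{B_s}].
\end{equation}
On $B_s$, there is $j\in\{1,\dots,s\}$ with $a_{j-1}\le A$ and $a_j,\dots,a_s>A$. Necessarily $y_j\ge1$. For $j<i\le s$, we have $b_i\le g(A)b_{i-1}+1\le\rho\max\{b_{i-1},A\}$, so $b_i>A$ implies $b_{i-1}\ge b_i/\rho$. Backward induction gives $b_j\ge A\rho^{j-s}\ge\rho^{j-s}$. Thus $B_s$ is covered by the events
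\[
B_{s,j}=\{a_{j-1}\le A,\ y_j\ge1,\ b_j\ge\rho^{j-s}\}\in\F_j,\qquad1\le j\le s.
\]
On $B_{s,j}$, we have $m_j\le(A+1)y_j/b_j\le(A+1)\rho^{(s-j)/2}y_j/\sqrt{b_j}$. Because $(m_t)$ is a martingale and $b_j$ is $\F_{j-1}$-measurable,
\[
\E[m_s\ind_{B_{s,j}}]=\E[m_j\ind_{B_{s,j}}]\le C\rho^{(s-j)/2}\,\E\Big[\frac{m_{j-1}}{\sqrt{b_j}}\ind\{a_{j-1}\le A\}\Big]\le C\rho^{(s-j)/2}D_{j-1}.
\]
The last step uses $\sqrt{m_{j-1}}\le\sqrt{A/b_{j-1}}$, $b_{j-1}\ge\min\{b_0,1\}$ and $b_j\ge d(1+b_{j-1})$. We insert this bound in (\ref{eq:OD}) and sum over $s\ge2t$, treating $j>t$ and $j\le t$ separately. By (\ref{eq:drift}),
\begin{equation}\label{eq:tail}
\sum_{s\ge2t}\Omega_s\le C(H_t+\rho^{t/2}).
\end{equation}

Finally, $\sqrt m=\omega(m)^{1/3}\max\{m,1\}^{2/3}$, so H\"older's inequality gives $H_s^3\le(1+\mu)^2\Omega_s$. Hence $2tH_{4t}^3\le C(H_t+\rho^{t/2})$. The sequence $x_k=2^kH_{4^k}$ therefore satisfies $x_{k+1}^3\le C(x_k+1)$, and so is bounded. By monotonicity, $H_t\le Ct^{-1/2}$ for all $t$. The second claim now follows from (\ref{eq:tail}) and $\Omega_1\le1$. $\square$

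\bigskip
The next lemma shows that a safeguard operates at its floor on typical paths, and at its baseline on the paths that carry the mean.

\begin{lem}\label{lem:tools}
(i) $u_t\le C/t$. (ii) $\sup_t\E[a_t]<\infty$, and $\alpha_t\to a_*$ in probability. (iii) $\E[m_{t-1}|v_t-c|]\to0$.
\end{lem}

\noindent{\it Proof.} (i) With $\varepsilon=1$, (\ref{eq:three}) and Markov's inequality give $u_{s+1}\le(1+\mu)/s+\sqrt s\,\Omega_s$. Summing over $t\le s<2t$ and using Lemma~\ref{lem:nash}, we get $tu_{2t}\le C$. The claim follows because $u_t$ is non-increasing.

(ii) By (\ref{eq:safe}),
\begin{equation}\label{eq:a}
a_t\le A+g(A)a_{t-1}+y_t.
\end{equation}
As $\E[y_t]=\mu$ and $g(A)<1$, the sequence $\E[a_t]$ is bounded. During a run of zeros the shape does not increase, and it shrinks by a factor of at most $g(a_*+\varepsilon)<1$ at each step while it exceeds $a_*+\varepsilon$. Thus, for $\varepsilon>0$ and $1\le k<t$,
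\begin{equation}\label{eq:run}
\alpha_t\le\max\{a_*+\varepsilon,\ g(a_*+\varepsilon)^ka_{t-k}\}\qquad\text{if }y_{t-k+1}=\dots=y_{t-1}=0.
\end{equation}
It follows that $\PP[\alpha_t>a_*+\varepsilon]\le ku_{t-k}+Cg(a_*+\varepsilon)^k/\varepsilon$. We let $t\to\infty$ and then $k\to\infty$, and recall that $\alpha_t\ge a_*$.

(iii) We use size-biasing, as in \cite{lyons1995}. Let $\Q$ be the law on sequences of counts whose restriction to each $\F_t$ has density $m_t/\mu$. Under $\Q$, the process $1/m_t$ is a positive martingale, and so converges almost surely. Since $\E_\Q[m_t^{-1/2}]=H_t/\mu\to0$, the limit is zero by Fatou's lemma. Therefore, $\Q$-almost surely, $a_t\ge m_t\to\infty$, which implies in turn that $\gamma_t\to d$, $b_t\to1/(1-d)$ and $v_t\to c$. As $v_t$ is bounded and $\F_{t-1}$-measurable, $\E[m_{t-1}|v_t-c|]=\mu\,\E_\Q|v_t-c|\to0$. $\square$

\subsection{Probability of a nonzero count}

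\begin{prp}\label{prp:rate}
For every safeguard with baseline $d\in(0,1)$ and floor $a_*\in[0,a_0]$,
\[
t\,\PP[y_t>0]\to\Lambda\qquad\text{and}\qquad\frac{\V[y_t]}t\to\frac{(1-d)^2\mu}d\qquad\text{as }t\to\infty.
\]
\end{prp}

\noindent{\it Proof.} By the orthogonality of martingale increments,
\[
\V[y_t]=2\sum_{s<t}\E[m_{s-1}v_s]+\E[m_{t-1}(1+1/\beta_t)].
\]
The last term is bounded, so Lemma~\ref{lem:tools}~(iii) gives $\V[y_t]/t\to2c\mu$. In view of Proposition~\ref{prp:lower}, it remains to prove that $\limsup_t tu_t\le\Lambda$.

Lemma~\ref{lem:nash} shows that $m_t\to0$ in probability. With Lemma~\ref{lem:tools}, this implies that the sums in Lemmas~\ref{lem:high} and~\ref{lem:low} are $o(t)$. Hence, for each $\delta>0$,
\begin{equation}\label{eq:limits}
t\,\E[K_{\delta t}(m_t)]\to\frac\mu{c(1+\delta)},\qquad\text{and}\qquad t\,\E[G_{\delta t}(m_t)]\to\frac1{1+\delta}\quad\text{if }a_*>0.
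\end{equation}
Fix $\varepsilon>0$. We have $K_{\delta t}(m)\ge1-e^{-\varepsilon/(c\delta)}$ for $m\ge\varepsilon t$, and $G_{\delta t}(m)\ge mM(\varepsilon/\delta)$ for $m\le1/(\varepsilon t)$. Letting $\delta\to0$ in (\ref{eq:limits}), we obtain
\begin{equation}\label{eq:ends}
\limsup_{t\to\infty}t\,\PP[m_t\ge\varepsilon t]\le\frac\mu c,\qquad\limsup_{t\to\infty}t\,\E\big[m_t\ind\{m_t\le1/(\varepsilon t)\}\big]\le\kappa,
\end{equation}
where the second inequality is so far proved for $a_*>0$.

Suppose that $a_*=0$, and let $k=\lfloor\delta t\rfloor$ with $\delta\in(0,1/2)$. Outside an event of probability at most $ku_{t-k}\le C\delta$, we have $y_{t-k+1}=\dots=y_t=0$. In that case, (\ref{eq:recip}) gives $1/m_t\ge k/\alpha_{t-k+1}$. Since $\alpha_{t-k+1}\to0$ in probability and $\delta$ is arbitrary, $tm_t\to0$ in probability. By bounded convergence, the second inequality in (\ref{eq:ends}) holds with $\kappa=0$.

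Now fix $\delta\in(0,1/2)$. By Lemma~\ref{lem:nash}, the sum of $s^{3/2}\Omega_s$ over $(1-\delta)t\le s<t$ is at most $Ct$. For large $t$, we can therefore choose $s$ in this range with $s^{3/2}\Omega_s\le C/\delta$. For this $s$, monotonicity gives $tu_t\le su_{s+1}/(1-\delta)$. By (\ref{eq:three}) and (\ref{eq:ends}),
\[
\limsup_{t\to\infty}tu_t\le\frac{\Lambda+C\sqrt\varepsilon/\delta}{1-\delta},
\]
where $C$ depends on neither $\varepsilon$ nor $\delta$. We let $\varepsilon\to0$ and then $\delta\to0$. $\square$

\begin{cor}
For every $d\in[0,1)$ and $a_*\in[0,a_0]$,
\[
\lim_{t\to\infty}\ t\inf_{\mathcal R(d,a_*)}\PP[y_t>0]=\Lambda.
\]
\end{cor}

\noindent{\it Proof.} The lower bound is Proposition~\ref{prp:lower}. For $d>0$, the upper bound follows by applying Proposition~\ref{prp:rate} to $\gamma_t=\max\{d,a_*/a_{t-1}\}$. For $d=0$, we use $\mathcal R(d',a_*)\subset\mathcal R(0,a_*)$ and let $d'\downarrow0$. $\square$

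\bigskip
Condition (\ref{eq:safe}) cannot be dropped from Proposition~\ref{prp:rate}. The rule $\gamma_t=1$ belongs to every class $\mathcal R(d,a_*)$, and under it $u_t$ is constant.

\subsection{Size of a nonzero count}

\begin{prp}\label{prp:size}
For every safeguard, $t\,\PP[y_t=1]\to\kappa$ and $t\,\PP[y_t\ge2]\to2d\mu/(1-d)^2$. Given $y_t\ge2$, the ratio $y_t/t$ converges in distribution to the exponential distribution with mean $c=(1-d)^2/(2d)$.
\end{prp}

\noindent{\it Proof.} Fix $\lambda>0$. The first limit in (\ref{eq:limits}), with $\delta=1/(c\lambda)$, reads $t\,\E[1-e^{-\lambda m_t/t}]\to\mu\lambda/(1+c\lambda)$. Since $\E[y_{t+1}\mid\F_t]=m_t$ and $\E[(y_{t+1}-m_t)^2]\le C$, Taylor's formula shows that replacing $m_t/t$ by $y_{t+1}/(t+1)$ changes the expectation by $o(1/t)$. The event $\{y_t=1\}$ contributes at most $\lambda u_t/t=o(1/t)$ to $\E[1-e^{-\lambda y_t/t}]$. Hence
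\begin{equation}\label{eq:lap}
t\,\E\big[(1-e^{-\lambda y_t/t})\ind\{y_t\ge2\}\big]\to\frac{\mu\lambda}{1+c\lambda}.
\end{equation}
Letting $\lambda\to\infty$ gives $\liminf_t t\,\PP[y_t\ge2]\ge\mu/c$.

Next we show that $\liminf_t t\,\PP[y_t=1]\ge\kappa$, for which we may assume $a_*>0$. By (\ref{eq:G}),
\[
\kappa t\,\E[G_{\delta t}(m_t)]\le t\,\E\big[m_t\ind\{m_t\le t^{-1/2}\}\big]+\frac\kappa\delta\,\PP[m_t>t^{-1/2}].
\]
The last probability is at most $t^{1/4}H_t\to0$. By (\ref{eq:two}), the first term on the right is at most $\{1+o(1)\}\,t\,\PP[y_{t+1}=1]$. The claim follows from (\ref{eq:limits}) on letting $\delta\to0$.

The two lower bounds add up to $\Lambda=\lim_t tu_t$, so both are limits. Dividing (\ref{eq:lap}) by $t\,\PP[y_t\ge2]$, we conclude that $\E[e^{-\lambda y_t/t}\mid y_t\ge2]\to1/(1+c\lambda)$. $\square$

\section{Number of nonzero counts}

Let $N_t=\sum_{s\le t}\ind\{y_s>0\}$. By Proposition~\ref{prp:rate}, $\E[N_t]\sim\Lambda\log t$ for every safeguard. We now show that a single path behaves differently.

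\subsection{Positive floor}

\begin{prp}\label{prp:path}
For every safeguard with $a_*>0$, almost surely $y_t\le1$ for all large $t$, and $N_t/\log t\to\kappa$.
\end{prp}

\noindent{\it Proof.} By Lemma~\ref{lem:nash} and the maximal inequality for the supermartingale $\sqrt{m_t}$,
\[
\PP\Big[\sup_{s\ge2^k}m_s\ge k^42^{-k}\Big]\le C/k^2.
\]
By the Borel--Cantelli lemma, almost surely $m_t\le C(\log t)^4/t$ for all large $t$. On the other hand, (\ref{eq:recip}) gives $1/m_t\le1/\mu+t/a_*$. Thus $\log(\mu/m_t)\sim\log t$ almost surely.

For each fixed $i\ge1$, the events
\[
\{y_t\ge2,\ m_{t-1}\le t^{-2/3}\}\qquad\text{and}\qquad\{y_ty_{t+i}>0,\ \max(m_{t-1},m_{t+i-1})\le t^{-2/3}\}
\]
have probability $O(t^{-4/3})$, by (\ref{eq:two}) and $h_s\le m_s$. So, almost surely, $y_t\le1$ eventually, and each gap length between nonzero counts occurs only finitely often. By (\ref{eq:a}), almost every path of $(a_t)$ is bounded. It then follows from (\ref{eq:run}) that $(\alpha_t-a_*)\ind\{y_t>0\}\to0$.

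Since $m_s/m_{s-1}=(1+y_s/\alpha_s)/(1+1/\beta_s)$, we have
\begin{equation}\label{eq:log}
\log\frac{\mu}{m_t}=S_t-\sum_{s\le t}\log\Big(1+\frac{y_s}{\alpha_s}\Big),\qquad S_t=\sum_{s\le t}\log\Big(1+\frac1{\beta_s}\Big).
\end{equation}
In particular, $S_t\to\infty$. By (\ref{eq:pgf}), $\alpha_s\log(1+1/\beta_s)=-\log(1-h_{s-1})\sim h_{s-1}$, so $S_t\sim\sum_{s\le t}h_{s-1}/\alpha_s$. The last sum is the compensator of $\sum_{s\le t}\ind\{y_s>0\}/\alpha_s$, whose increments lie in $[0,1/a_*]$. By the strong law for martingales, the ratio of these two sums tends to one. Hence $N_t\to\infty$ and $S_t\sim N_t/a_*$. The sum subtracted in (\ref{eq:log}) is asymptotic to $N_t\log(1+1/a_*)$, and we conclude that $\log t\sim N_t/\kappa$. $\square$

\subsection{Zero floor}

Without a floor, $g$ has no effect on $\Lambda$, but it decides whether the counts stop.

\begin{prp}\label{prp:test}
Let $\gamma_t=g(a_{t-1})$, where $g:(0,\infty)\to(0,1)$ is non-increasing with limit $d>0$ at infinity. If
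\[
\int_0^1\log\frac1{1-g(x)}\,\mathrm{d}x<\infty,
\]
then $N_\infty<\infty$ almost surely. Otherwise, $N_\infty=\infty$ almost surely.
\end{prp}

\noindent{\it Proof.} The integrand is monotone, so the convergence of the integral does not depend on its finite upper limit. Let $z(a,b)$ be the probability that all future counts are zero when the current state is $(a,b)$. Along the path of zeros, the shape $x_k$ and the reciprocal mean $r_k$ satisfy
\[
x_0=a,\quad x_k=x_{k-1}g(x_{k-1})\downarrow0,\qquad r_0=b/a,\quad r_k=r_{k-1}+1/x_k.
\]
By (\ref{eq:pgf}), the $k$-th zero has conditional probability $(r_{k-1}/r_k)^{x_k}$. Let $\nu(x)=\#\{k\ge1:x_k>x\}$. Tonelli's theorem gives
\[
-\log z(a,b)=\sum_{k\ge1}x_k\log\frac{r_k}{r_{k-1}}=\int_0^a\log\frac{r_{\nu(x)}}{r_0}\,\mathrm{d}x.
\]
Since $\nu(x)/a\le r_{\nu(x)}-r_0\le\nu(x)/x$, we obtain
\begin{equation}\label{eq:z}
\int_0^a\log\Big(1+\frac{\nu(x)}b\Big)\mathrm{d}x\le-\log z(a,b)\le\int_0^a\log\Big(1+\frac{a\,\nu(x)}{bx}\Big)\mathrm{d}x.
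\end{equation}

Suppose that the integral in the statement converges. Each step that starts above $x$ lowers the shape by at least $x\{1-g(x)\}$, so $\nu(x)\le a/[x\{1-g(x)\}]$. By (\ref{eq:z}), $z$ is bounded away from zero on $\{a\le\bar a,\ b\ge1\}$ for each finite $\bar a$. The rule is a safeguard with floor zero, so Lemma~\ref{lem:tools}~(ii) and Fatou's lemma give $\liminf_t a_t<\infty$ almost surely. Therefore $\PP[N_\infty<\infty\mid\F_t]\ge z(a_t,b_t)$ has a positive upper limit almost surely. L\'evy's zero-one law shows that $N_\infty<\infty$ almost surely.

Suppose that the integral diverges, and let $x<d^2a$. Because $g\ge d$, the first $x_k$ that is at most $x/d^2$ exceeds $x/d$, and its index is at least one. Each later step lowers the shape by at most $(x/d^2)\{1-g(x/d^2)\}$. Hence
\[
\nu(x)\ge\frac{x/d-x}{(x/d^2)\{1-g(x/d^2)\}}=\frac{d(1-d)}{1-g(x/d^2)}.
\]
By (\ref{eq:z}), $z(a,b)=0$ for all $(a,b)$. Thus $N_\infty=\infty$ almost surely. $\square$

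\bigskip
For rule (\ref{eq:chen}), $1-g(x)\sim(1-d)kx$ as $x\downarrow0$, so almost every path has a last nonzero count. For $g(x)=1-(1-d)e^{-1/x}$, almost no path does. By Proposition~\ref{prp:rate}, both rules nevertheless satisfy $\PP[y_t>0]\sim2d\mu/\{(1-d)^2t\}$, as the constant rule does.

\end{document}
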